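# Maximum-Entropy Dynamic Games with Monotone Stages: Globally Convergent Inverse Solutions from Forward Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**—For one agent, maximum-entropy inverse reinforcement learning reduces to repeated forward solves, because feature matching is gradient descent on a convex function. For several agents, feature matching can converge to wrong costs. We give a corrected update that converges globally. We consider finite-horizon general-sum games with general state and action spaces, known nonlinear dynamics, and costs that are linear in bounded features. We assume that the demonstrations come from an equilibrium of the model and that the entropy-regularized stage games are strongly monotone. The latter condition holds in every turn-based game. It also holds in finely discretized diffusion games with bounded drift and additively entering actions, however strongly the agents interact. From any initialization, $n$ demonstrations and $n$ exact forward solves yield costs whose equilibrium has expected KL error $O(\log n/n)$ and is an approximate Nash equilibrium of the true regularized game. No identifiability, coverage, or knowledge of the demonstrators' policies is needed. The bounds do not involve the state dimension, but are exponential in the total externality that the agents impose on one another. This exponential is necessary in the worst case: unconditionally for the Nash guarantee, and under the randomized exponential time hypothesis for the time needed to find such costs.

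## I. Introduction

In an inverse dynamic game, several agents are observed interacting, and we want cost functions whose equilibrium reproduces the observations. For one noisy agent there is a classical solution [2], [3]. One solves the forward problem under the current cost weights, compares expected features with demonstrated features, and moves the weights by the difference. Convexity makes this loop converge from any starting point.

Mehr, Wang and Schwager [1] carried the loop over to games. They introduced the Entropic Cost Equilibrium (ECE), gave forward algorithms for it, and matched features one agent at a time. Their method applies to nonlinear feedback games and does not need the demonstrators' policies. Its justification, however, holds the other agents' policies fixed while one agent's weights change. At equilibrium those policies change too, and the convexity argument is lost. It has remained unclear whether a forward solver is enough to solve the inverse game.

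We show that it is, under a monotonicity condition on the stage games, once the update is changed in two ways. First, each demonstrated action is evaluated against the *model's* other agents. Second, later actions receive larger weights than earlier ones. We call the result *unilateral feature matching*. Its update direction $g$ satisfies

$$\langle g(w),\,w-w^*\rangle\ \ge\ c\,\mathrm{KL}(P_{w^*}\|P_w)$$

at every admissible weight vector $w$. Here $w^*$ is the true weight vector, $P_w$ is the equilibrium trajectory law, and $c>0$. This inequality takes the place of convexity.

All upper bounds below assume a finite horizon, known dynamics, bounded features, demonstrations from the model, and the stage condition (Assumption 1). Our contributions are the following.

- We prove the inequality above for any number of agents. The time weights need to grow only as fast as the agents' externalities accumulate. For one agent, classical feature matching is recovered (Theorem 1).
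- For diffusion games with bounded drift and additively entering actions, we verify the stage condition for small time steps. The weights remain bounded as the step tends to zero, in any state dimension (Theorem 2 and Corollary 1).
- We obtain an algorithm that reaches expected KL error $\varepsilon$ with $\tilde O(e^{O(\mathcal B)}d/\varepsilon)$ demonstrations and exact forward solves. Here $d$ is the number of weights and $\mathcal B$ is the total externality. The monotonicity margin is held fixed, and polynomial factors in the horizon, number of agents and weight bound are suppressed. We also bound the Nash gap in the true regularized game (Theorem 3).
- We show that $e^{O(\mathcal B)}$ cannot be replaced by $e^{o(\mathcal B)}$. This is unconditional for the demonstrations needed for a small Nash gap, and conditional on the randomized exponential time hypothesis for the time needed for a small KL error (Theorem 4).

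Section II reviews earlier work, and Section III fixes the model. Section IV defines the update and proves the main inequality. Section V gives the learning algorithm, Section VI gives the lower bounds, and Section VII concludes.

## II. Related Work

### A. Single-Agent Inverse Reinforcement Learning

Maximum-entropy inverse reinforcement learning and its causal form are due to Ziebart et al. [2], [3]. Fast statistical rates on general state and action spaces were proved in [4]. Restarting the learner from demonstrated states, as we do, was used in [5] to avoid exploration.

### B. Multi-Agent Inverse Reinforcement Learning

Existing guarantees for entropy-regularized games mostly estimate the demonstrators' policies first and then describe the compatible rewards. This was done for tabular games with a generative model in [6], and for zero-sum games with linear structure in [7]. Goktas et al. [8] find rationalizing parameters in polynomial time when deviations can be simulated against the demonstrators' policies. From trajectories alone, their guarantee is convergence to a stationary point. Implicit differentiation of the equilibrium was used in [9].

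Policies imitated offline can be highly exploitable [10], [11]. Known bounds use continuity of best responses [11] or concentrability coefficients [12]. Bergerault et al. [13] note that exploitability guarantees for the method of [1] are missing, and they treat active learning in normal-form Stackelberg games.

The closest relative of our update is the pseudo-likelihood score of Aguirregabiria and Mira [14]; see also [15]. With constant time weights, our direction is, up to sign, this score evaluated at the model's own equilibrium. Pseudo-likelihood iterations can converge to wrong limits in games [16]. The remedy in [17] converges locally, starting from a consistent estimate. The new point here is that suitable time weights give a global guarantee.

We borrow several tools. Increasing exponential weights are standard in estimates for backward stochastic differential equations [18]. Regularization is known to compensate for hypomonotonicity in static games [19]. Our fast rate uses the online Newton step [20].

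## III. Preliminaries

There are $N$ agents and $T$ time steps. The state space and the action spaces $\mathcal A^i$ are standard Borel spaces. The initial law and the transition kernels are known. This includes nonlinear dynamics with additive noise, as in [1]. The superscript $-i$ refers to all agents other than $i$.

Agent $i$ has stage cost $w^i\cdot\phi^i_t(s,\boldsymbol a)$, where the measurable features are known and $\|\phi_t^i\|\le1$. The stacked vector $w=(w^1,\dots,w^N)$ lies in a compact convex set $W\subset\mathbb R^d$ on which $\|w\|\le R$, with $R\ge1$.

Entropy is measured relative to a probability measure $\nu^i$ on $\mathcal A^i$. A uniform $\nu^i$ gives ordinary entropy, and a Gaussian $\nu^i$ incorporates a known quadratic control cost. Our examples use finitely many actions and uniform $\nu^i$. They become continuous-action examples when each action is replaced by a unit interval.

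For weights $v$ and a profile $\pi$ of independent Markov policies, define $Q=Q[v,\pi]$ and $V=V[v,\pi]$ by $V^i_{T+1}=0$ and

$$
\begin{aligned}
Q^i_t(s,\boldsymbol a)&=v^i\cdot\phi^i_t(s,\boldsymbol a)+\mathbb E[V^i_{t+1}(s_{t+1})\mid s,\boldsymbol a],\\
V^i_t(s)&=Q^i_t(s,\pi_t(s))+\mathrm{KL}(\pi^i_t(s)\|\nu^i).
\end{aligned}\tag{1}
$$

A distribution in place of an action denotes an average.

**Definition 1.** A profile $\pi$ is an ECE for $w$ if, for all $i,t,s$,

$$\pi^i_t(da^i\mid s)\ \propto\ \exp\!\big(-Q^i_t[w,\pi](s,a^i,\pi^{-i}_t(s))\big)\,\nu^i(da^i).\tag{2}$$

This is the feedback Nash equilibrium of the maximum-entropy game in [1, Theorem 1]. The $Q$-function displayed before [1, Definition 2] omits future entropy, which amounts to deleting the KL term in (1). We call that version the *logit variant*, and say explicitly when a result covers it.

For an ECE, $V_t^i[w,\pi]$ is minus the logarithm of the normalizer in (2). Backward induction bounds $|Q[w,\pi]|$ and $|V[w,\pi]|$ by $RT$. Replacing $w$ by $v\in W$ while keeping $\pi$ changes them by at most $2RT$. Hence

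$$|Q[v,\pi]|,\ |V[v,\pi]|\le3RT,\qquad |\log(d\pi^i_t/d\nu^i)|\le2RT.\tag{3}$$

These bounds also hold for the logit variant.

Write $\langle q-p,u\rangle=\mathbb E_qu-\mathbb E_pu$, and normalize total variation so that $|\langle q-p,u\rangle|\le\mathrm{TV}(p,q)\operatorname{osc}u$. We use Pinsker's inequality $\mathrm{KL}\ge2\mathrm{TV}^2$ and the variational inequality

$$\tau\,\mathrm{KL}(q\|p)+\mathbb E_qu\ \ge\ -\tau\log\mathbb E_pe^{-u/\tau}\qquad(\tau>0).\tag{4}$$

If $p\propto e^{-u}\nu$ and $q\propto e^{-u'}\nu$, then

$$4\,\mathrm{TV}(p,q)^2\le\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)=\langle q-p,u-u'\rangle.\tag{5}$$

A *stage game at time $t$* is any tuple $(Q^i_t[v,\pi](s,\cdot))_{i\le N}$, where $s$ is a state, $v\in W$, and $\pi$ is an ECE for some $w\in W$.

**Definition 2.** Let $b_t^{ij}$ bound the change in $Q^i$ caused by changing only $a^j$, over all stage games at time $t$. The *externality* $b_t$ is the largest row or column sum of $(b_t^{ij})$ with its diagonal removed. The *total externality* is $\mathcal B=\sum_tb_t$.

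By (3), these quantities can always be taken finite. The off-diagonal matrix has operator norm at most $b_t$, by the Schur test. For one agent, $\mathcal B=0$.

**Assumption 1 (monotone stages).** Each $w\in W$ has an ECE $\pi_w$, measurable in $w$. There is $\kappa\in[0,4)$ such that every stage game and all product distributions $p,q$ satisfy

$$\sum_i\big\langle q^i-p^i,\;Q^i(\cdot,q^{-i})-Q^i(\cdot,p^{-i})\big\rangle\ \ge\ -\kappa\sum_i\mathrm{TV}(p^i,q^i)^2.\tag{6}$$

We write $\tau=1-\kappa/4$ for the monotonicity margin.

By (5), this says that the stage games become strongly monotone once entropy is added. In particular, two equilibria of one stage game satisfy $4\sum\mathrm{TV}^2\le\kappa\sum\mathrm{TV}^2$, so they coincide. By backward induction, $\pi_w$ is unique. We denote its trajectory law by $P_w$.

*Remark 1.* Condition (6) restricts only the interplay of *simultaneous* actions. In a turn-based game, the costs and transition at each time and state depend on one agent's action. Then the left side of (6) vanishes and backward induction produces an ECE. So every turn-based game satisfies Assumption 1 with $\kappa=0$.

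The constant 4 cannot be raised. The one-step game with actions $\pm1$ and common cost $-Ja^1a^2$ satisfies (6) with $\kappa=4J$. For $J>1$ it has three equilibria, given by the roots of $m=\tanh(Jm)$, so the weights no longer determine the behavior.

The demonstrations are independent trajectories from $P_*=P_{w^*}$, for an unknown $w^*\in W$. We write $\mathbb E_*$ for expectation under $P_*$ and measure error by

$$K(w)=\mathrm{KL}(P_*\|P_w).$$

## IV. Unilateral Feature Matching

The algorithm of [1] subtracts from $w^i$ a multiple of $\mathbb E_*\sum_t\phi^i_t-\mathbb E_{P_w}\sum_t\phi^i_t$. This can fail even when the externality is arbitrarily small.

**Example 1.** Take $T=1$, actions $\pm1$, $W=[-\epsilon,\epsilon]^2$, $w^*=0$, and

$$\phi^1=(a^1+2a^2)/3,\qquad\phi^2=(2a^1+a^2)/3.$$

Assumption 1 holds with $\kappa=0$. Agent $i$ has mean action $-\tanh(w^i/3)$, so the weights are identifiable. At $w=(x,-x)$, the update moves along $\frac13\tanh(x/3)\,(1,-1)$, away from the truth. With projection onto $W$, the corner $(\epsilon,-\epsilon)$ is an attracting fixed point, whether the agents are updated together or in turn.

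The failure arises because each agent's weight is corrected for a mismatch caused by the other agent. We therefore isolate one demonstrated action at a time.

Let $\Psi^i_t(s,a^i)$ be the expectation of $\sum_{k\ge t}\phi^i_k$ when play starts from $s$ at time $t$, agent $i$ first plays $a^i$, and all other actions follow $\pi_w$. Put

$$A^i_t(s,a^i)=\Psi^i_t(s,a^i)-\Psi^i_t(s,\pi^i_{w,t}(s)).$$

**Definition 3.** For time weights $\lambda_t>0$, the *unilateral feature mismatch* is $g=(g^1,\dots,g^N)$, where

$$g^i(w)=\sum_{t=1}^T\lambda_t\,\mathbb E_*A^i_t(s_t,a^i_t).\tag{7}$$

It can be estimated from demonstrations and rollouts of $\pi_w$. For $N=1$ and $\lambda_t=1$, the sum telescopes to the classical feature mismatch. For several agents, constant weights are not enough.

**Example 2.** Agent 1 picks $x=\pm1$, and then agent 2 picks $y=\pm1$. They share a scalar weight $w$, with costs $wx(1+5\tanh1+5y)$ and $wy$. (Rescaling normalizes the features.) Let $w^*=1$ and $\psi(w)=1+5\tanh1-5\tanh w$. The mismatch along the shared weight is

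$$g^1+g^2=\lambda_1\psi(w)\big[\tanh(w\psi(w))-\tanh1\big]+\lambda_2[\tanh w-\tanh1].$$

Its derivative at $w^*$ is $S[\lambda_1(1-5S)+\lambda_2]$, where $S=\operatorname{sech}^21>0.4$. For $\lambda_1=\lambda_2$ this is negative, and the truth repels the update.

### A. The Main Inequality

**Theorem 1.** *Under Assumption 1, let $\lambda_0=1$ and $\lambda_t\ge e^{4b_t/\tau}\lambda_{t-1}$. Then for all $w,w^*\in W$,*

$$\Gamma(w):=\langle g(w),w-w^*\rangle\ \ge\ \frac\tau2K(w).\tag{8}$$

*Consequently, for any $\gamma>0$, the fixed points of $w\mapsto\operatorname{Proj}_W(w-\gamma g(w))$ are exactly the weights with $P_w=P_*$.*

We first compute the contribution of one action. Fix $w$ and let

$$U^i_t=V^i_t[w^*,\pi_w]-V^i_t[w^*,\pi_{w^*}].$$

This is the change in agent $i$'s true cost-to-go when everyone switches to the model's policies. For a single agent it is nonnegative. In a game it has no sign, which is the main difficulty.

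Fix $t$ and $s$. Let $p^i$ and $q^i$ be the action distributions of $\pi_{w^*}$ and $\pi_w$, and set

$$\delta_i=\mathrm{TV}(p^i,q^i),\qquad K_t=\sum_i\mathrm{KL}(p^i\|q^i).$$

Then $\sum_i\delta_i^2\le K_t/2$, and the chain rule gives $K(w)=\sum_t\mathbb E_*K_t$.

Let $Q^*$, $\hat Q$ and $Q^\circ$ denote $Q^i_t(s,\cdot)$ evaluated at $[w^*,\pi_{w^*}]$, $[w,\pi_w]$ and $[w^*,\pi_w]$, respectively. Define two functions of $a^i$:

$$
\begin{aligned}
\zeta^i&=Q^\circ(\cdot,q^{-i})-Q^\circ(\cdot,p^{-i}),\\
\xi^i&=Q^\circ(\cdot,p^{-i})-Q^*(\cdot,p^{-i})=\mathbb E_*[U^i_{t+1}\mid s_t=s,\ a^i_t=\cdot\,].
\end{aligned}
$$

Changing the other agents' distributions one at a time gives

$$|\zeta^i|\le\sum_{j\ne i}b^{ij}_t\delta_j.\tag{9}$$

**Lemma 1.** *Let $D^i=\mathbb E_{p^i}[(w^i-w^{*i})\cdot A^i_t]$. Then*

$$D^i=\mathrm{KL}(p^i\|q^i)+\mathrm{KL}(q^i\|p^i)+\langle q^i-p^i,\zeta^i+\xi^i\rangle,\tag{10}$$

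$$U^i_t=\mathrm{KL}(q^i\|p^i)+\mathbb E_{q^i}(\zeta^i+\xi^i),\tag{11}$$

$$(w^i-w^{*i})\cdot A^i_t=\log\frac{dp^i}{dq^i}+U^i_t-\zeta^i-\xi^i.\tag{12}$$

*For the logit variant, (10) is unchanged, and (11) holds with its KL term replaced by $\langle q^i-p^i,Q^*(\cdot,p^{-i})\rangle$.*

*Proof.* The functions $\hat Q$ and $Q^\circ$ use the same policies, so their entropy terms cancel. By (2),

$$(w^i-w^{*i})\cdot\Psi^i_t=\hat Q(\cdot,q^{-i})-Q^\circ(\cdot,q^{-i})=\log\frac{dp^i}{dq^i}-\zeta^i-\xi^i+\text{const}.$$

Subtracting the $q^i$-mean and then averaging under $p^i$ gives (10). Next, by (1),

$$U^i_t=\mathbb E_{q^i}(\zeta^i+\xi^i)+\langle q^i-p^i,Q^*(\cdot,p^{-i})\rangle+\mathrm{KL}(q^i\|\nu^i)-\mathrm{KL}(p^i\|\nu^i).$$

By (2), the last three terms sum to $\mathrm{KL}(q^i\|p^i)$. In the logit variant, the last two are absent. Finally, centering the first display and using (11) gives (12). ∎

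We control the unsigned terms with the potential

$$F(x)=\tau(e^{-x/\tau}-1)+x.$$

It is convex and nonnegative, with $F(0)=0$.

**Lemma 2.** *For all $x$, $F(x)\ge x^2/(2+|x|)$. If $r>0$ and $|y|\le\tau r$, then for every $z$,*

$$F(z)\ \ge\ e^{-2r}F(z+y)-\frac{y^2}{\tau r^2}.$$

*Proof.* By scaling and $\tau\le1$, it suffices to take $\tau=1$. For $x\le0$, the first claim follows from $F(x)\ge x^2/2$. For $x\ge0$, it is equivalent to $(2+x)e^{-x}\ge2-x$, which follows by differentiation.

For the second claim, put $\theta=e^{2r}-1$ and $u=(1-e^{-y})/\theta\ge-1/2$. The function $z\mapsto F(z+y)-e^{2r}F(z)$ is largest at $e^{-z}=1/(1+u)$, where it equals $y-\theta\log(1+u)$. Since $\log(1+u)\ge u-u^2$, this value is at most

$$F(y)+\frac{(1-e^{-y})^2}{\theta}\le y^2\Big(\frac{e^r}2+\frac{e^{2r}}\theta\Big)\le\frac{e^{2r}y^2}{r^2}.$$

The last step uses $e^r\ge r^2$ and $\theta\ge2r^2$. ∎

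*Proof of Theorem 1.* By (9), $\sum_i|\langle q^i-p^i,\zeta^i\rangle|\le2b_t\sum_i\delta_i^2$. Combining this with (6) gives

$$\sum_i\langle q^i-p^i,\zeta^i\rangle\ge-\kappa_t\sum_i\delta_i^2,\qquad\kappa_t=\min(\kappa,2b_t).$$

Use (11) to split $U^i_t=z^i+y^i$, where

$$z^i=\mathrm{KL}(q^i\|p^i)-\tfrac{\kappa_t}2\delta_i^2+\mathbb E_{q^i}\xi^i,\qquad y^i=\tfrac{\kappa_t}2\delta_i^2+\mathbb E_{q^i}\zeta^i.$$

Summing (10) over the agents yields

$$\sum_iD^i\ \ge\ K_t-\frac{\kappa_t}2\sum_i\delta_i^2+\sum_i(z^i-\mathbb E_{p^i}\xi^i)\ \ge\ \tau K_t+\sum_i(z^i-\mathbb E_{p^i}\xi^i).\tag{13}$$

By Pinsker's inequality, $z^i\ge\tau\,\mathrm{KL}(q^i\|p^i)+\mathbb E_{q^i}\xi^i$. Thus (4) gives $e^{-z^i/\tau}\le\mathbb E_{p^i}e^{-\xi^i/\tau}$. Writing this in terms of $F$ and applying Jensen's inequality, we get

$$z^i-\mathbb E_{p^i}\xi^i\ \ge\ F(z^i)-\mathbb E_{p^i}F(\xi^i)\ \ge\ F(z^i)-\mathbb E_*[F(U^i_{t+1})\mid s].\tag{14}$$

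This step needs no bound on how much an agent can influence its own cost.

It remains to pass from $F(z^i)$ to $F(U^i_t)$. By (9),

$$|y^i|\le b_t\delta_i+\sum_{j\ne i}b_t^{ij}\delta_j.$$

Hence $|y^i|\le2b_t$ and $\sum_i(y^i)^2\le4b_t^2\sum_i\delta_i^2\le2b_t^2K_t$. Lemma 2 with $r=2b_t/\tau$ gives

$$\sum_iF(z^i)\ \ge\ e^{-4b_t/\tau}\sum_iF(U^i_t)-\frac\tau2K_t.\tag{15}$$

If $b_t=0$, then $y^i=0$ and (15) is immediate.

Let $\Phi_t=\mathbb E_*\sum_iF(U^i_t(s_t))\ge0$, so that $\Phi_{T+1}=0$. Together, (13)–(15) give

$$\mathbb E_*\sum_iD^i\ \ge\ \frac\tau2\,\mathbb E_*K_t+e^{-4b_t/\tau}\Phi_t-\Phi_{t+1}.$$

Multiply by $\lambda_t\ge1$ and sum over $t$:

$$\Gamma(w)\ \ge\ \frac\tau2K(w)+\Phi_1+\sum_{t=1}^T\big(\lambda_te^{-4b_t/\tau}-\lambda_{t-1}\big)\Phi_t.\tag{16}$$

Every term on the right is nonnegative, which proves (8).

A fixed point of the projected update satisfies $\Gamma(w)\le0$, and hence $P_w=P_*$. Conversely, if $P_w=P_*$, then $p^i=q^i$ almost surely and $g(w)=0$. ∎

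### B. Games with Process Noise

When a continuous-time game is discretized finely, $\mathcal B$ can grow with the number of steps. Process noise compensates for this, because one action then explains little of the variance of the next state.

Let $\beta>0$ bound all row and column sums of the matrices $(b^{ij}_t)$, now including the diagonal. Let $\chi>0$ be such that, for all $i,t,s$, all $w^*\in W$, and all bounded $u$,

$$\operatorname{Var}_{a^i\sim p^i}\mathbb E_*[u(s_{t+1})\mid s,a^i]\ \le\ \chi\operatorname{Var}_*[u(s_{t+1})\mid s].\tag{17}$$

The value $\chi=1$ is always valid.

**Theorem 2.** *Consider either the ECE or its logit variant, under Assumption 1. Then (8) holds with*

$$\lambda_t=(1+\vartheta)^t,\qquad\vartheta=8\chi\beta^2e^{2\beta/\tau}/\tau^2.$$

*Proof.* By (10), (6) and Pinsker's inequality,

$$\sum_iD^i\ge\tau K_t+\sum_i\big[\tau\,\mathrm{KL}(q^i\|p^i)+\langle q^i-p^i,\xi^i\rangle\big].$$

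We have $\operatorname{osc}\xi^i\le2b_t^{ii}\le2\beta$. Apply (4) to $\xi^i-\mathbb E_{p^i}\xi^i$, then $e^{-x}\le1-x+x^2e^{|x|}/2$, and then (17). This gives

$$\sum_iD^i\ge\tau K_t-c\sum_i\operatorname{Var}_*[U^i_{t+1}\mid s],\qquad c=\frac{\chi e^{2\beta/\tau}}{2\tau}.$$

Now put $y^i=U^i_t-\mathbb E_*[U^i_{t+1}\mid s]=U^i_t-\mathbb E_{p^i}\xi^i$. By (5), the KL term in (11) is at most $2b^{ii}_t\delta_i$. Its replacement in the logit variant obeys the same bound in absolute value. With (9), it follows that

$$|y^i|\le4\sum_jb^{ij}_t\delta_j,\qquad\sum_i(y^i)^2\le8\beta^2K_t.$$

Since $(U-y)^2\ge U^2/(1+\vartheta)-y^2/\vartheta$ and $8c\beta^2/\vartheta=\tau/2$,

$$\sum_iD^i\ge\frac\tau2K_t+c\sum_i\Big(\frac{(U^i_t)^2}{1+\vartheta}-\mathbb E_*[(U^i_{t+1})^2\mid s]\Big).$$

Take expectations, multiply by $\lambda_t$, and sum. The last terms telescope to a nonnegative number. ∎

**Corollary 1.** *Let $Th\le H$, and consider the dynamics*

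$$s_{t+1}=s_t+h\sum_jf^j(s_t,a^j_t)+\sqrt h\,\epsilon_t,\qquad\epsilon_t\sim\mathcal N(0,I)\ \text{independent},$$

*where the $f^j$ are measurable and $\sum_j\sup\|f^j\|\le L$. Suppose that $\phi^i_t(s,\boldsymbol a)=\sum_j\phi^{ij}_t(s,a^j)$. There are $h_0>0$ and $C<\infty$, depending only on $N,R,L,H$, with the following property. For $h\le h_0$ and either equilibrium variant, Assumption 1 holds with $\kappa=1$, and (8) holds with geometric weights satisfying $1\le\lambda_t\le C$.*

*Proof.* See Appendix A. ∎

This scaling is equivalent to multiplying both the running cost and the entropy by $h$. The features may couple the agents arbitrarily through the state, for example by bounded collision penalties. No smallness of $R$, $L$ or $H$ is required.

## V. Learning Agents' Costs

Write $\Lambda=\lambda_T$ and $G=2\Lambda T^2\sqrt N$. For nondecreasing time weights, $G$ bounds the norm of every estimate $\hat g_k$ below.

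**Algorithm 1: Unilateral Feature Matching**

1. Choose any $w_1\in W$.
2. For $k=1,\dots,n$:
   - Solve the forward game at $w_k$.
   - For each $i,t$, read $(s_t,a^i_t)$ from demonstration $k$. Draw $m$ independent pairs of rollouts of $\pi_{w_k}$ from $s_t$. In the first rollout of each pair, force agent $i$'s first action to be $a^i_t$.
   - Estimate $A^i_t$ by the mean difference of the paired feature sums. Add these estimates with weights $\lambda_t$ to obtain $\hat g_k$.
   - Compute $w_{k+1}$ by one of the two rules below.
3. Return $\hat w$, chosen uniformly from $w_1,\dots,w_n$.

The *gradient rule* uses $m=1$ and

$$w_{k+1}=\operatorname{Proj}_W(w_k-\gamma\hat g_k),\qquad\gamma=\frac{2R}{G\sqrt n}.$$

The *Newton rule* uses $m=n$ and

$$M=\frac{64NT^2\Lambda^2(1+RT+\mathcal B^2)}\tau,\qquad Z_k=\frac1M\Big(G^2I+\sum_{l\le k}\hat g_l\hat g_l^{\mathsf T}\Big).$$

It projects $w_k-Z_k^{-1}\hat g_k$ onto $W$ in the norm defined by $Z_k$.

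To measure strategic accuracy, let $J^i(\pi)=\mathbb E\,V^i_1[w^*,\pi](s_1)$ be agent $i$'s true regularized cost, and define

$$\operatorname{Gap}(\pi)=\max_i\Big[J^i(\pi)-\inf_\sigma J^i(\sigma,\pi^{-i})\Big].$$

**Theorem 3.** *Suppose that Assumption 1 holds and the forward solves are exact.*

*(a) With the weights of Theorem 1 or Theorem 2, the gradient rule satisfies*

$$\mathbb E\,K(\hat w)\le\frac{4RG}{\tau\sqrt n}.$$

*With the weights of Theorem 2, this also covers the logit variant.*

*(b) Take $\lambda_t=\exp\big(t/T+\frac4\tau\sum_{k\le t}b_k\big)$, so that $\Lambda=e^{1+4\mathcal B/\tau}$. Put $\varepsilon_n=4Md\log(1+n)/n$. The Newton rule satisfies*

$$\mathbb E\,K(\hat w)\le\frac{2\varepsilon_n}\tau,\qquad\mathbb E\operatorname{Gap}(\pi_{\hat w})\le\varepsilon_n+2e^{\mathcal B}\sqrt{\varepsilon_n/\tau}.$$

*Proof.* Let $X_k=\langle\hat g_k,w_k-w^*\rangle$. Given the past, its mean is $\Gamma(w_k)$. Under the gradient rule,

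$$\|w_{k+1}-w^*\|^2\le\|w_k-w^*\|^2-2\gamma X_k+\gamma^2G^2.$$

Summing gives $\mathbb E\,\Gamma(\hat w)\le2RG/\sqrt n$, and (8) proves (a). Part (b) is proved in Appendix B. ∎

*Remark 2.* Part (a) tolerates inexact inputs. Suppose that the demonstration law and each rollout law are within total variation $\eta$ of the correct ones. The conditional mean of $X_k$ then changes by at most $8RG\eta$, so the bound increases by at most $16RG\eta/\tau$.

## VI. Limits of Inverse Solutions

The exponential in Theorem 3(b) is needed even for two agents who take turns, where $\tau=1$.

**Theorem 4.**

*(a) For every $B\ge10$, there is a finite two-agent turn-based game with $T=2$, $d=3$, $R\le2B$ and $\mathcal B\le B$ that has the following property. Any learner that, for every $w^*\in W$, returns a profile with $\operatorname{Gap}<1/8$ with probability at least $2/3$ needs $n\ge\frac13e^{(B-2)/8}$ demonstrations.*

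*(b) There is a family of finite two-agent turn-based games with $b_t\le4$, with $d$, $R$ and description size polynomial in $T$, and with explicit forward solutions, that has the following property. Under the randomized exponential time hypothesis, there is $c>0$ such that no algorithm running in time $O(2^{cT})$ returns, for every game in the family and every $w^*\in W$, a vector $\hat w\in W$ with $K(\hat w)\le1/10$ with probability at least $2/3$.*

*Proof.* See Appendix C. ∎

Part (a) adapts the unvisited-state obstruction of [10] to noisy demonstrators. Part (b) shows that bounded externalities can compound over time into an exponential computational cost.

## VII. Conclusion

Feature matching does not carry over to games unchanged. Evaluating demonstrated actions unilaterally and giving later actions more weight restores its global guarantee. For finite-horizon games with bounded features and monotone stages, the inverse problem therefore reduces to the forward problem. For a fixed monotonicity margin, the overhead is exponential in the total externality, and Theorem 4 shows that the order of this exponent cannot be improved in the worst case.

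*Limitations and Future Work:* The features must be bounded, so unknown quadratic costs on unbounded spaces are not covered. Choosing the time weights requires upper bounds on $\kappa$ and the influences $b_t^{ij}$. We assume an accurate forward solver, and do not claim that the iterative linear-quadratic approximation of [1] is one. Our polynomial factors and the constant in Corollary 1 are not optimized, and we report no experiments. Stage games with several equilibria would require a different formulation of the goal.

## Appendix A: Proof of Corollary 1

We may assume $L>0$. Let $\mathcal G_j$ denote convolution with $\mathcal N(0,jhI)$. Differentiating the Gaussian kernel in a fixed direction shows that, in every dimension,

$$\|\nabla\mathcal G_ju\|\le\frac{\|u\|_\infty}{\sqrt{jh}},\qquad\|\nabla^2\mathcal G_ju\|_{\rm op}\le\frac{2\|u\|_\infty}{jh}.$$

Put $\alpha=36\pi L^2$, $\rho_t=2Re^{\alpha(T-t)h}$ and $\rho=2Re^{\alpha H}$.

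We construct $\pi_w$ backward in time. For $V_k=V^i_k[v,\pi_w]$, write $u_k=V_k-\mathcal G_1V_{k+1}$. The induction hypothesis is that, for all $k>t$, the equilibrium policies exist, are unique, and satisfy $\|u_k\|_\infty\le3\rho_k$ for all $i,v,w$.

By the semigroup property,

$$\mathcal G_1V_{t+1}=\sum_{j=1}^{T-t}\mathcal G_ju_{t+j}.$$

The continuation term in $Q^i_t(s,\boldsymbol a)$ is this function evaluated at $s+h\sum_jf^j(s,a^j)$. Therefore

$$|Q^i_t(s,\boldsymbol a)-\mathcal G_1V_{t+1}(s)|\le R+3L\rho_t\sum_{j\ge1}\frac{he^{-\alpha jh}}{\sqrt{jh}}\le R+3L\rho_t\sqrt{\pi/\alpha}\le\rho_t.\tag{18}$$

Consider a mixed second difference of $Q^i_t$ in the actions of two different agents. The stage cost contributes nothing, because it is additive. The drift is also additive, so the Hessian bound shows that the continuation term contributes at most

$$(2hL)^2\sum_{j\le T}\frac{6\rho}{jh}\ \le\ \omega:=24L^2\rho h\,(1+\log(H/h)).$$

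Hence

$$\operatorname{osc}\big[Q^i_t(\cdot,q^{-i})-Q^i_t(\cdot,p^{-i})\big]\le\omega\sum_{j\ne i}\mathrm{TV}(p^j,q^j).$$

Choose $h_0\le1$ so that $N\omega\le1$ whenever $h\le h_0$. Then (6) holds with $\kappa=1$. By (5), the response map (2) is a contraction in $\max_i\mathrm{TV}$, with factor at most $1/4$. Its unique fixed point is a limit of measurable iterates, so it is measurable in $(s,w)$.

By (18), this fixed point satisfies $\mathrm{KL}(\pi^i_{w,t}\|\nu^i)\le2\rho_t$. Thus $\|u_t\|_\infty\le3\rho_t$ in both variants, which closes the induction. Also by (18), we may take $\beta=2N\rho$.

Finally, let $P_{\boldsymbol a}$ be the law of the next state given $(s,\boldsymbol a)$, and let $\bar P$ be its average under the demonstrators' actions. These Gaussians have covariance $hI$ and means at most $2hL$ apart. Their pairwise chi-square divergences are therefore at most $e^{4L^2h}-1$. By convexity, the same bound holds for the divergence of $P_{\boldsymbol a}$ from $\bar P$. The Cauchy–Schwarz inequality gives

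$$(\mathbb E_{P_{\boldsymbol a}}u-\mathbb E_{\bar P}u)^2\le(e^{4L^2h}-1)\operatorname{Var}_{\bar P}u.$$

Averaging and using Jensen's inequality proves (17) with $\chi=e^{4L^2h}-1$. In Theorem 2 we then have $\vartheta=O(h)$, so $\lambda_T\le e^{\vartheta H/h}$ is bounded in terms of $N,R,L,H$. ∎

## Appendix B: Proof of Theorem 3(b)

*Second moment.* For these weights, every coefficient in the last sum of (16) is at least $e^{1/T}-1\ge1/T$. Hence, at every $w$,

$$K\le2\Gamma/\tau,\qquad\Phi_1\le\Gamma,\qquad\sum_t\Phi_t\le T\Gamma.\tag{19}$$

Fix $w_k=w$, and let $\bar X$ be the mean of $X_k$ given the demonstration. By (12) and the Cauchy–Schwarz inequality,

$$\mathbb E_*\bar X^2\le4NT\Lambda^2\sum_{t,i}\mathbb E_*\Big[\log^2\frac{dp^i}{dq^i}+(U^i_t)^2+(\xi^i)^2+(\zeta^i)^2\Big].$$

By (3) and the bounds preceding it, both $|\log(dp^i/dq^i)|$ and $|U^i_t|$ are at most $4RT$. Put $C_0=2+4RT$. We bound the four sums as follows.

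- For $x=\log(dp^i/dq^i)$, we have $\mathbb E_{p^i}(e^{-x}-1+x)=\mathrm{KL}(p^i\|q^i)$. Lemma 2 with $\tau=1$ bounds the first sum by $C_0K$.
- Lemma 2 bounds the second sum by $C_0\sum_t\Phi_t$.
- By Jensen's inequality, the same bound holds for the third sum.
- By (9), the fourth sum is at most $\mathcal B^2K/2$.

With (19), these give $\mathbb E_*\bar X^2\le M\Gamma(w)$.

Given the demonstration, $X_k$ is an average of $n$ independent terms, each bounded by $2RG\le M$. Therefore

$$\mathbb E[X_k^2\mid\text{past}]\le M\Gamma(w_k)+M^2/n.\tag{20}$$

*Newton steps.* We follow the argument of [20]. Nonexpansiveness of the projection gives

$$\|w_{k+1}-w^*\|^2_{Z_k}\le\|w_k-w^*\|^2_{Z_{k-1}}+\frac{X_k^2}M-2X_k+\hat g_k^{\mathsf T}Z_k^{-1}\hat g_k.$$

Moreover,

$$\frac1M\hat g_k^{\mathsf T}Z_k^{-1}\hat g_k=1-\frac{\det Z_{k-1}}{\det Z_k}\le\log\frac{\det Z_k}{\det Z_{k-1}}.$$

Since $Z_n\preceq(1+n)Z_0$ and $\|w_1-w^*\|^2_{Z_0}\le M$, summation yields

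$$\sum_k\big(2X_k-X_k^2/M\big)\le M+Md\log(1+n).$$

By (20), $\sum_k\mathbb E\,\Gamma(w_k)\le2M+Md\log(1+n)$. Thus $\mathbb E\,\Gamma(\hat w)\le\varepsilon_n$, and (19) gives the KL bound.

*Nash gap.* Fix $w$ and $i$. The difference $J^i(\pi_w)-J^i(\pi_{w^*})$ equals $\mathbb E U^i_1$. By Jensen's inequality and (19), $F(\mathbb EU^i_1)\le\Gamma$. Lemma 2 then gives

$$J^i(\pi_w)-J^i(\pi_{w^*})\le\Gamma+\sqrt{2\Gamma}.\tag{21}$$

Let $\sigma$ be a deviation with finite cost. Let $P^\sigma$ and $P^\circ$ be the trajectory laws under $(\sigma,\pi_w^{-i})$ and $(\pi^i_{w^*},\pi_w^{-i})$. Define

$$Y=\sum_t\sum_{j\ne i}b^{ij}_t\delta_j(t,s_t)\in[0,\mathcal B].$$

Telescoping $V^i_t[w^*,\pi_{w^*}]$ along the trajectory, and using (2) and (4), gives

$$
\begin{aligned}
J^i(\sigma,\pi_w^{-i})-J^i(\pi_{w^*})
&=\mathbb E_{P^\sigma}\sum_t\big[\mathrm{KL}(\sigma_t\|p^i)+Q^*(\sigma_t,q^{-i})-Q^*(\sigma_t,p^{-i})\big]\\
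&\ge\mathrm{KL}(P^\sigma\|P^\circ)-\mathbb E_{P^\sigma}Y\\
&\ge-\log\mathbb E_{P^\circ}e^Y.
\end{aligned}
$$

We have $\mathbb E_*Y\le\mathcal B\sqrt{K/2}$ and $\mathrm{KL}(P_*\|P^\circ)\le K$. By Pinsker's inequality, $\mathbb E_{P^\circ}Y\le\mathcal B\sqrt{2K}$. Convexity of the exponential on $[0,\mathcal B]$ now gives

$$\log\mathbb E_{P^\circ}e^Y\le(e^{\mathcal B}-1)\sqrt{2K}.$$

Combining this with (21) and (19), we obtain $\operatorname{Gap}(\pi_w)\le\Gamma+2e^{\mathcal B}\sqrt{\Gamma/\tau}$. Take expectations at $\hat w$ and use concavity of the square root. ∎

## Appendix C: Proof of Theorem 4

*Part (a).* Put $C=(B-2)/2\ge4$. Agent 1 chooses $x\in\{0,1\}$. Agent 2 observes $x$ and chooses $y=\pm1$. The costs are

$$c^1=Cx(\theta_1y-\tfrac12),\qquad c^2=-\theta_2xy,\qquad(\theta_1,\theta_2)\in[-1,1]^2.$$

With $\phi^1=\frac x2(y,-\frac12)$ and $\phi^2=-xy$, we have $d=3$ and $R\le2B$. The externalities satisfy $b_1\le1+\log2$ and $b_2\le2C$, so $\mathcal B\le B$.

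Consider the two truths $\theta_1=\theta_2=\theta\in\{\pm1\}$. Under either one, choosing $x=1$ has expected cost $C(\tanh1-\frac12)\ge C/4$, so it has probability at most $e^{-C/4}$. The two laws agree on the event $x=0$. The laws of $n$ demonstrations are therefore within total variation $ne^{-C/4}$.

Take any profile, with $\alpha=\Pr(x=1)$ and mean action $\mu$ for agent 2 after $x=1$. Choose $\theta$ with $\theta\mu\le0$.

- If $\alpha\le1/2$, agent 1 gains at least $C/4-\log2>1/8$ by always choosing $x=1$.
- If $\alpha>1/2$, agent 2 gains at least $\alpha$ times the KL divergence from its optimal response, which has mean $\theta\tanh1$. By Pinsker's inequality, this is at least $(\tanh1)^2/4>1/8$.

No profile succeeds under both truths. The two success probabilities thus sum to at most $1+ne^{-C/4}$, which forces $n\ge e^{C/4}/3$.

*Part (b).* In not-all-equal 3SAT, every clause must contain both a true and a false literal. The randomized exponential time hypothesis, the sparsification lemma [21], and the standard linear-size reduction from 3SAT imply the following: for some $c_0>0$, no randomized algorithm decides instances with $m$ clauses in time $O(2^{c_0m})$.

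Given an instance with $m$ large, set $\eta=2^{-m}$ and $T=\lceil3.5m\rceil$. The agents alternate, with agent 2 moving last. Each variable has an unknown weight in $[-1,1]$, and a negated literal has the opposite weight. The game is as follows.

- At each time $t<T$, the mover chooses $y_t=\pm1$.
- At time $T$, a uniformly random clause is revealed, with literal weights $u_1,u_2,u_3$. Agent 2 chooses $x\in\{\pm1\}^3$ and pays $-\eta\sum_lu_lx_l$. Define $y_T=(x_1x_2+x_2x_3+x_1x_3+\eta^2)/4$.
- The agent who moved at time $t<T$ pays $-2y_ty_{t+1}$ at time $t+1$. The coefficient 2 is a fixed coordinate of $W$.

The state records the previous move and, at time $T$, the clause. The final signs are independent with means $\tanh(\eta u_l)$. Backward induction shows that no policy depends on earlier moves, and that $\mu_t=\mathbb Ey_t$ satisfies

$$\mu_t=\tanh(2\mu_{t+1})\qquad(t<T).$$

This is the explicit forward solution. A move affects the other agent only through the current charge, so $b_t\le4$.

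The conditional mean of $y_T$ given a clause is multilinear in the three means. Its minimum is $(\eta^2-\tanh^2\eta)/4\in[0,\eta^4]$. The minimum is attained when the literal weights are $\pm1$ and not all equal.

Suppose that the instance is satisfiable, and let $w^*$ encode a satisfying assignment by $\pm1$. Then $\mu_T\le\eta^4$ and $\mu_t\le2^{T-t}\eta^4$. So $P_*$ is within total variation $2^T\eta^4+3\eta\le5\cdot2^{-m/2}$ of uniformly random play.

Now take $w\in W$ whose signs violate some clause, rounding zero to $+1$. That clause has conditional mean at least $\eta^2/4$, so $\mu_T\ge\eta^2/(4m)$. For $x\ge0$, we have $\tanh(2x)\ge\min(1.5x,\frac12)$. Since $1.5^{3.5}>4$, it follows that $\mu_1\ge1/2$ for large $m$. Pinsker's inequality applied to the first move gives $K(w)\ge1/8-o(1)>1/10$. Hence every $w\in W$ with $K(w)\le1/10$ rounds to a satisfying assignment.

Suppose that a learner runs in time $O(2^{cT})$, with $c<1/8$. Run it for that long on uniformly random play, round its output, and check the assignment. It reads $O(2^{cT})=o(2^{m/2})$ trajectories. On a satisfiable instance, the substituted data therefore change its success probability by $o(1)$. On an unsatisfiable instance, the check always fails. After one repetition, this decides the problem in time $O(2^{4cm})$ with bounded error, a contradiction when $4c<c_0$. ∎
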